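# Sharp Worst-Case Complexity of the Scaled Diagonal Quasi-Newton Update with Wolfe Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leong, Farid and Hassan keep the least change diagonal quasi-Newton update positive definite by scaling, in preference to skipping or restarting. We determine the worst-case cost of their update when it is used with Wolfe line searches and no further safeguard. Consider smooth strongly convex functions of $n$ variables with condition number $\kappa>1$. For large $n$, a sufficient decrease constant at most $1/2$, and a scalar initial matrix in a stated range, reducing the error of the first iterate by a factor $\varepsilon\le1/4$ takes $\Theta(\kappa n^{3/2}\log(1/\varepsilon)/\log n)$ iterations in the worst case. The lower bound is attained with exact line searches, from a specially chosen point, on a diagonal quadratic with two distinct eigenvalues. On diagonal quadratics with exact line searches, skipping needs asymptotically only $\Theta(\kappa\sqrt n)$ iterations per digit in the worst case, and restarting needs $O(n)$ for fixed spectral bounds. In this sense scaling is the slowest of the three remedies in high dimension.

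2020 Mathematics Subject Classification: Primary: 90C53; Secondary: 65K05, 90C60

Keywords and phrases: Diagonal updating, weak secant equation, scaling, line search, worst-case complexity.

## 1. Introduction

Diagonal quasi-Newton methods are designed for large problems of the form

$$\min f(x),\qquad x\in\mathbb R^n. \tag{1.1}$$

We assume that $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and write $\kappa=L/\mu$, $f^*=\min f$ and $g_k=\nabla f(x_k)$. The methods take steps

$$x_{k+1}=x_k-\alpha_kD_k^{-1}g_k, \tag{1.2}$$

where $D_k$ is a positive diagonal approximation of the Hessian.

The basic update for $D_k$ was studied by Zhu, Nazareth and Wolkowicz [19] and rests on the weak secant equation of Dennis and Wolkowicz [7]. It can produce negative entries. One may then skip the update [13] or restart it [9]. Leong, Farid and Hassan [12] instead multiply $D_k$ by the Oren–Luenberger factor [18] whenever that factor is less than one. They were guided by the good behavior of such factors for full matrices (see Al-Baali [2]), and their experiments favor scaling over both earlier remedies.

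Global convergence results for related weak secant methods appear in [8, 17]. Rates are available for other diagonal schemes. Li, Wang and Huang [14] obtain superlinear convergence on separable uniformly convex functions, and Li and Yuan [15] give contraction bounds for updates based on coordinatewise secant ratios. The backtracking method of Kunstner *et al.* [11] comes within a factor $\sqrt{2n}$ of the best diagonal preconditioner. The lower bounds for steepest descent [1, 6] and for stationary diagonal iterations [3] do not grow with $n$. Steepest descent needs $O(\kappa)$ iterations per digit, and so does BFGS with Wolfe steps after an initial phase [10]. We know of no earlier lower bound for the update of [12] that grows with the dimension.

We show that this update, with Wolfe line searches, needs

$$\Theta\big(\kappa\,n^{3/2}/\log n\big)$$

iterations per digit in the worst case. The conditions on the parameters are given in Corollary 4.3. The lower bound holds for all large $n$ and every $\kappa>1$, with exact line searches and a constant diagonal Hessian. It therefore cannot be removed by a more accurate line search, or by assuming separability or good conditioning. On diagonal quadratics with exact line searches, the worst asymptotic cost of skipping is smaller by a factor of order $n/\log n$.

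Section 2 states the methods. Section 3 constructs the slow run, and Section 4 proves the matching bounds. Section 5 treats skipping and restarting, and gives a smaller lower bound for the unit step algorithm as printed in [12].

## 2. Diagonal quasi-Newton methods with line searches

Let $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $E_k=\operatorname{diag}(s_{k,1}^2,\dots,s_{k,n}^2)$. Put

$$\theta_k=\frac{s_k^Ty_k}{s_k^TD_ks_k},\qquad \Lambda_k=\frac{s_k^Ty_k-s_k^TD_ks_k}{\operatorname{tr}(E_k^2)}E_k .$$

The matrix $D_k+\Lambda_k$ is the projection of $D_k$, in the Frobenius norm, onto the diagonal solutions of the weak secant equation

$$s_k^TDs_k=s_k^Ty_k. \tag{2.1}$$

The *skipping* and *restarting* methods accept this matrix if it is positive definite. Otherwise they take $D_{k+1}=D_k$ and $D_{k+1}=\rho_kI$, respectively. The value printed in [12, (2.9)] is $\rho_k=s_k^Ty_k/y_k^Ty_k$, while (2.1) gives $\rho_k=s_k^Ty_k/s_k^Ts_k$. We cover both.

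The *scaled* update [12, (3.8)] is

$$D_{k+1}=\begin{cases}\theta_kD_k,&\theta_k<1\quad\text{(a scaling step)},\\ D_k+\Lambda_k,&\theta_k\ge1\quad\text{(an additive step)}.\end{cases} \tag{2.2}$$

**Scaled method:**

Step 0. Choose $x_0$, a positive diagonal $D_0$ and constants $0<c_1<c_2<1$. Put $k=0$.

Step 1. Stop if $g_k=0$. Otherwise take a step (1.2), with $\alpha_k>0$, that satisfies the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k. \tag{2.3}$$

Step 2. Compute $D_{k+1}$ from (2.2), increase $k$ by one and go to Step 1.

On a quadratic, the exact line search gives $\alpha_k=1/\theta_k$. This step satisfies (2.3) whenever $c_1\le1/2$.

Note that the algorithm SMDQN of [12] has no line search. It takes $s_0=-g_0/\|g_0\|$ and then $\alpha_k=1$. As printed, it also resets $D_{k+1}$ to a scalar matrix when

$$\lambda_{\min}(D_k)>\tfrac12\lambda_{\max}(D_{k+1}). \tag{2.4}$$

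This test is never met on the runs constructed below. The proof of [12, Theorem 4.1] instead resets when (2.4) fails, and we make no claim about that variant.

## 3. Scaling on a quadratic with two eigenvalues

Throughout this section the line searches are exact, and

$$f(x)=\tfrac12x^TAx,\quad A=\operatorname{diag}(L,\dots,L,\mu),\quad \mu<L,\qquad D_0=\gamma I,\quad 0<\gamma\le L/3. \tag{3.1}$$

Dividing $A$ and $D_0$ by $L$ changes neither the iterates nor the stepsizes, so we take $L=1$.

**Proposition 3.1.** *There are absolute constants $C_0$ and $n_0$ such that, for $n\ge n_0$, some $x_0$ generates an infinite run of the scaled method with the following properties for all $k\ge1$:*

*(a) the last diagonal entry of $D_k$ is at least $\sqrt n/C_0$, and $\lambda_{\min}(D_k)\le1$;*

*(b) $\alpha_k\le C_0$ and $\sum_{i=1}^k\alpha_i\le C_0(1+k/n)\log n$;*

*(c) $\frac{\mu}{2}x_{1,n}^2\ge\frac34f(x_1)$.*

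The construction uses an asymmetry in (2.2): a scaling step shrinks every entry, whereas an additive step may repair only one. We first let the two kinds of step alternate, with nearly reciprocal stepsizes. Nocedal and Yuan [16] found a similar alternation for self-scaling BFGS. After $O(\log n)$ steps, the entries belonging to negligible gradient components are very small. The method then spends order $n$ steps, each with stepsize $O(1/n)$, repairing them one at a time. The main task is to make this happen infinitely often on one quadratic.

**The recurrence.** We drop the index $k$ and mark the next iteration by $+$. Let $a_i$ and $d_i$ be the entries of $A$ and $D$. Let $q_i$ be the square of the $i$th component of $D^{-1}g$, up to a common positive factor. Then

$$\alpha=\frac{\sum d_iq_i}{\sum a_iq_i},\qquad d_i^+=\begin{cases}d_i/\alpha,&\alpha>1,\\ d_i+\Delta q_i,&\alpha\le1,\end{cases}\qquad \Delta=(1-\alpha)\frac{\sum a_iq_i}{\sum q_i^2}, \tag{3.2}$$

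and $q_i^+$ is proportional to $q_i(d_i-\alpha a_i)^2/(d_i^+)^2$. Conversely, every solution of these recurrences comes from a run of the method.

Let $\delta>0$ be a small absolute constant, and put

$$\eta=\delta^2,\qquad m=\lfloor\eta n\rfloor,\qquad N=n-1-m.$$

Until $\delta$ is fixed at the end of the section, the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are absolute and do not depend on $\delta$. Here $a\asymp b$ means that $a/b$ lies between two positive constants. All estimates are for sufficiently small $\delta$ and for $n\ge n_0(\delta)$. In particular, we assume $n^{-1/2}\log n\le\eta^2$.

Coordinates $j=1,\dots,m$ are called *sleepers*. The next $N$ coordinates are identical, with $d_i=b$, and we normalize their $q_i$ to $1$. For the last coordinate we write $d_n=\sqrt N\,w$ and $q_n=\sqrt N\,u$. We call $z=(b,w,u)$ the *state* and put $\bar\alpha(z)=b+wu$. With sums over the sleepers, (3.2) gives

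$$e:=\alpha-\bar\alpha=\frac1N\sum_j(d_j-\alpha)q_j-\frac{\alpha\mu u}{\sqrt N},\qquad \Delta=(1-\alpha)\frac{1+\mu u/\sqrt N+N^{-1}\sum_j q_j}{1+u^2+N^{-1}\sum_j q_j^2}. \tag{3.3}$$

The pair $(b^+,w^+)$ equals $(b,w)/\alpha$ or $(b+\Delta,w+\Delta u)$, according to the kind of step. Moreover,

$$u^+=u\left(\frac{w-\alpha\mu/\sqrt N}{w^+}\cdot\frac{b^+}{b-\alpha}\right)^2,\qquad q_j^+=M_jq_j,\qquad M_j=\left(\frac{d_j-\alpha}{d_j^+}\cdot\frac{b^+}{b-\alpha}\right)^2. \tag{3.4}$$

Deleting the sleepers and the terms in $N^{-1/2}$ leaves a map $\Psi:z\mapsto z^+$, given by

$$(b^+,w^+)=\begin{cases}(b,w)/\bar\alpha,&\bar\alpha>1,\\[2pt] (b,w)+\dfrac{1-\bar\alpha}{1+u^2}(1,u),&\bar\alpha\le1,\end{cases}\qquad u^+=\frac{(b^+)^2}{(w^+)^2u}.$$

Define

$$Z(t,r)=\left(\frac t{1+t},\ \frac1{(1+t)\sqrt r},\ t^2\sqrt r\right),\qquad\text{so that }\bar\alpha(Z(t,r))=t.$$

Since $b^++w^+u=1$ under $\Psi$, we always have

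$$\Psi(z)=Z\big(b^+/(1-b^+),\,u^2\big). \tag{3.5}$$

For $t>1$, the state $\Psi(Z(t,r))$ has $b=1/(1+t)$, $u=\sqrt r$ and $\bar\alpha=1/t$. A second substitution gives

$$\Psi^2(Z(t,r))=Z(t',r),\qquad t'=\frac{t^2+(1+r)t-1}{1+rt^2},\qquad t'-\frac1r=\frac{1+r}{1+rt^2}\Big(t-\frac1r\Big). \tag{3.6}$$

Thus, for each $r\in(0,1)$, the states $z^s(r)=Z(1/r,r)$ and $z^a(r)=\Psi(z^s(r))$ form a two-cycle. On it we have

$$\begin{aligned} z^s(r):&\quad \bar\alpha=\frac1r,\quad b=\frac1{1+r},\quad w=\frac{\sqrt r}{1+r},\quad wu=\frac1{r(1+r)};\\ z^a(r):&\quad \bar\alpha=r,\quad b=\frac r{1+r},\quad wu=\frac{r^2}{1+r},\quad \frac{1-\bar\alpha}{1+u^2}=\frac{1-r}{1+r}.\end{aligned} \tag{3.7}$$

To follow the drift along this family, define the *label* of a state by

$$R(z)=u^2\quad(\bar\alpha<1),\qquad R(z)=\frac{b^4}{w^4u^2}\quad(\bar\alpha>1).$$

For $t>1$, both $Z(t,r)$ and $\Psi(Z(t,r))$ have label $r$. Fix a small compact neighborhood of these states, for $1.1\le t\le3.1$ and $0.55\le r\le0.85$, on which the coordinates are positive and $\bar\alpha\ne1$. The maps $\Psi$ and $R$ are Lipschitz there.

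A step is *regular* if $z$ lies in this neighborhood and all sleepers have $d_j,q_j=O(1)$. By (3.3) and (3.4), a regular step satisfies

$$z^+=\Psi(z)+O\Big(n^{-1/2}+\frac1N\sum_jq_j\Big),\qquad M_j\asymp\frac{(d_j-\alpha)^2}{(d_j^+)^2}. \tag{3.8}$$

The same error bound applies to $\alpha-\bar\alpha$ and to $\Delta-(1-\bar\alpha)/(1+u^2)$. Suppose also that $\bar\alpha(z)$ and $\bar\alpha(z^+)$ lie on opposite sides of $1$. Substituting $\alpha-b=wu+e$ in (3.4) then gives

$$\log\frac{R(z^+)}{R(z)}=\pm\frac{4e}{wu}+O(e^2+n^{-1/2}), \tag{3.9}$$

with the plus sign for an additive step and the minus sign for a scaling step.

**Controlled sequences.** We first allow ourselves to overwrite some of the values $q_j$. We shall then choose the controls so that the overwriting changes nothing.

Step $0$ starts from $D_0=\gamma I$ and $u=\sqrt{0.7}$. The later steps are divided into rounds $1,2,\dots$. In each round, $r$ denotes the label of its first state, and each sleeper has a control $\zeta_j\in[-\delta,\delta]$. Put

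$$\alpha_*=r,\quad \xi_j=\frac{(1+r)(1-r+\zeta_j)}{r(1-r)}\quad\text{in odd rounds},$$

$$\alpha_*=\frac1r,\quad \xi_j=\frac{(1+r)(1-r+\zeta_j)}{(1-r)^3}\quad\text{in even rounds}.$$

With $\ell=\lceil60\log n\rceil$, a round has three phases.

1. The *quiet phase* has $2\ell+1$ steps in odd rounds and $2\ell$ steps in even rounds.
2. The *waking phase* has $m$ steps. Before its $j$th step, we overwrite $q_j$ by the value for which (3.2) gives $\alpha=\xi_j/(N\alpha_*)$. We say that sleeper $j$ wakes at this step.
3. The *closing phase* has five steps in odd rounds and four steps in even rounds.

Sleeper $j$ is *dormant* at step $0$, in the quiet phases, and in each waking phase before it wakes. Before each step $k$ at which it is dormant, we overwrite $q_j$ by a control $v_{k,j}\in[0,n^{-5}]$. All other quantities follow (3.2) and (3.4). The estimates below hold for every choice of the controls.

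Consider step $0$, allowing any $u\in[1/2,2]$, and put $N'=N+\sum_jq_j$. Then

$$\alpha=\gamma\,\frac{N'+\sqrt N u}{N'+\mu\sqrt N u}=\gamma\big(1+O(n^{-1/2})\big),\qquad \frac{\gamma-\alpha\mu}{\alpha-\gamma}=\frac{N'}{\sqrt N u}.$$

The step is additive, and (3.4) gives $u^+=(N'/N)^2(b^+)^2/((w^+)^2u)$. Hence, uniformly in $\gamma$ and $\mu$,

$$z^+=\Psi(\gamma,0,u)+O(n^{-1/2}),\qquad d_j^+=\gamma+O(n^{-5}),\qquad M_j=(b^+/d_j^+)^2\ge1. \tag{3.10}$$

For $u^2=0.7$, equation (3.5) gives $z^+=Z(t,0.7)+O(n^{-1/2})$ with $1.4<t<2.7$. The first round therefore starts with

$$z=Z(t,r)+O(\eta),\qquad 1.2\le t\le3,\qquad r=R(z)\in[0.58,0.82],\qquad d_j\le0.9\ \ (j\le m). \tag{H}$$

The next three lemmas concern any round that starts with (H).

**Lemma 3.2.** *The steps of the quiet phase are regular. The phase ends with all $d_j=O(n^{-5})$, at the state $z^a(r)+O(\eta^2)$ in an odd round and $z^s(r)+O(\eta^2)$ in an even round. For each $j$, the product of the multipliers $M_j$ from any step of the phase to its last step is $\Omega(n^{10})$.*

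*Proof.* Let $z_i$ be the state after $2i$ steps, and put $t_i=\bar\alpha(z_i)$ and $r_i=R(z_i)$. We argue by induction while $t_i\in[1.15,3.05]$ and $r_i\in[0.56,0.84]$. The steps are then regular and alternate, beginning with a scaling step. In each of them, $e$ and the error in (3.8) are $O(n^{-1/2})$.

By (3.9), $r_{i+1}=r_i+O(n^{-1/2})$. By (3.5), $z_i=Z(t_i,r_i)+O(n^{-1/2})$ for $i\ge1$. Thus (3.6) gives

$$t_{i+1}-\frac1{r_i}=\frac{1+r_i}{1+r_it_i^2}\Big(t_i-\frac1{r_i}\Big)+O(n^{-1/2}),$$

with error $O(\eta)$ when $i=0$. The coefficient lies in $(0,0.94)$. It follows that $r_i=r+O(\eta^2)$ and that $t_i$ stays within $O(\eta)$ of the interval with endpoints $t$ and $1/r$. This closes the induction. Since $0.94^\ell\le n^{-3}$, it also gives $t_\ell=1/r+O(\eta^2)$, and hence the final state.

Each scaling step divides $d_j$ by at least $1.1$, and each additive step adds $O(n^{-5})$. So $d_j\le0.9$ throughout, and $d_j=O(1.1^{-i}+n^{-5})$ in the $i$th pair of steps. Note that $1.1^{-\ell}\le n^{-5}$.

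At a scaling step we have $\alpha-d_j\ge0.2$. At the following additive step, $\alpha=1/t_i+O(\eta)$ and $d_j\le0.9/t_i+O(\eta)$. Hence $\alpha-d_j\asymp1$ in both cases, and (3.8) gives $M_j=\Omega(\min\{1.1^{2i},n^{10}\})$. Only $O(1)$ multipliers are less than one, each is $\Omega(1)$, and the last is $\Omega(n^{10})$. ∎

Put $X=N^{-1}\sum_j\xi_j$. Since $\xi_j\asymp1$, we have $X\asymp\eta$.

**Lemma 3.3.** *The waking phase is well defined, and the value assigned to $q_j$ on waking is positive and $O(n^2)$. Dormant sleepers have $M_j=\Omega(n^8)$. During the phase, $b$ and $w$ change by $O(1/n)$ and $u$ changes by $O(\eta)$. At its end, $d_j=1+O(1/n)$ and $q_j=\xi_j+O(\eta)$ for all $j$. Up to $O(\eta^2)$, the phase changes $\log R$ by*

$$\frac{4X(1+r)}{r^2}\quad\text{in an odd round},\qquad -4Xr(1+r)\quad\text{in an even round}.$$

*Proof.* Assume inductively that $b,w,u$ are within a factor two of their values at the start of the phase. Assume also that woken sleepers have $1/2\le d_i\le2$ and $q_i\le2\xi_i$, and that the others have $d_i=O(n^{-5})$.

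At the $j$th step, let $S_d,S_a,S_2$ be the sums of $d_iq_i$, $a_iq_i$, $q_i^2$ over all coordinates $i\ne j$. Then $S_d=N(\bar\alpha+O(\eta))$ and $S_a,S_2=O(n)$. The prescribed stepsize satisfies $\alpha\asymp1/n$, and it is obtained with

$$q_j=\frac{S_d-\alpha S_a}{\alpha-d_j}=\frac{S_d}{\alpha}\big(1+O(1/n)\big)\asymp n^2.$$

The step is additive, and $\Delta=(1+O(1/n))/q_j$. Thus $d_j^+=1+O(1/n)$. The quantities $b$, $w$ and the entries of previously woken sleepers change by $O(n^{-2})$. Dormant entries change by $O(n^{-7})$. From (3.4),

$$\log\frac{u^+}u=\frac{2\alpha}b+O(n^{-3/2}),\qquad q_j^+=\alpha^2q_j\big(1+O(1/n)\big)=\frac{\xi_j}{\alpha_*}\big(\bar\alpha+O(\eta)\big).$$

Previously woken sleepers have $M_i=1+O(1/n)$, and dormant ones have $M_i\asymp(\alpha/d_i^+)^2=\Omega(n^8)$.

Summing over at most $\eta n$ steps shows that $u$ changes by $O(\eta)$, so $\bar\alpha=\alpha_*+O(\eta)$. This closes the induction and gives the final values. The total change in $\log u$ is $2X/(b\alpha_*)+O(\eta^2)$. The change in the label now follows from its definition and (3.7). ∎

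For each sleeper, let $\tilde q_j$ be the value that (3.4) produces at the end of the round, before it is overwritten.

**Lemma 3.4.** *The steps of the closing phase are regular. The phase ends at the state $z^s(r)+O(\eta)$, with all $d_j\le0.9$. At its last step,*

$$d_j-\alpha=r\zeta_j+O(\eta). \tag{3.11}$$

*If $\zeta_j=\delta$, then $\tilde q_j=\Omega(\eta^3)$. Up to $O(\delta\eta)$, the whole round changes $\log R$ by*

$$4\eta(1+r)^2\,\frac{2-r}{r^3}\quad\text{if it is odd},\qquad -4\eta(1+r)^2\,\frac{2r-1}{(1-r)^2}\quad\text{if it is even}. \tag{3.12}$$

*Proof.* There are at most five steps. By Lemma 3.3 and repeated use of (3.8), we have $d_j\asymp1$ and $q_j=O(1)$ throughout, and the states follow the cycle (3.7) within $O(\eta)$. In particular,

$$q_j^+\asymp(d_j-\alpha)^2q_j. \tag{3.13}$$

Up to $O(\eta)$, a scaling step multiplies $d_j$ by $r$, and an additive step adds $\frac{1-r}{1+r}q_j$. At the first step of an even round, (3.4) and (3.7) give $M_j=(1-r)^2+O(\eta)$. These facts and the definition of $\xi_j$ yield Table 1, one row at a time. In the third row we use $\zeta_j^2\le\eta$.

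Table 1. Values at the start of each closing step, up to $O(\eta)$

| Round | Step | $\alpha$ | $d_j$ | $q_j$ |
|---|---|---|---|---|
| odd | 1 | $r$ | $1$ | $\xi_j$ |
| | 2 | $1/r$ | $(1+\zeta_j)/r$ | $O(1)$ |
| | 3 | $r$ | $1+\zeta_j$ | $0$ |
| | 4 | $1/r$ | $1+\zeta_j$ | $0$ |
| | 5 | $r$ | $r(1+\zeta_j)$ | $0$ |
| even | 1 | $1/r$ | $1$ | $\xi_j$ |
| | 2 | $r$ | $r$ | $(1-r)^2\xi_j$ |
| | 3 | $1/r$ | $1+\zeta_j$ | $0$ |
| | 4 | $r$ | $r(1+\zeta_j)$ | $0$ |

The table proves (3.11). It also shows that the final entries are $r+O(\delta)\le0.9$.

By (3.3) and the table, $e=O(\delta\eta)$ at every closing step except the first. At the first step, up to $O(\eta^2)$, we have $e=X(1-r)$ in an odd round and $e=X(1-1/r)$ in an even round. Apply (3.9) and add the contributions of Lemmas 3.2 and 3.3. From the start of the round to the end of this step, $\log R$ changes by

$$\frac{4X(1+r)(2-r)}{r^2}+O(\eta^2)\qquad\text{or}\qquad-4X(1+r)(2r-1)+O(\eta^2), \tag{3.14}$$

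respectively. Up to $O(\delta\eta)$, the corresponding values of $X$ are $\eta(1+r)/r$ and $\eta(1+r)/(1-r)^2$. This proves (3.12).

Now let $\zeta_j=\delta$. In an odd round, $|d_j-\alpha|\asymp\delta$ at steps 2 and 5, and $|d_j-\alpha|\asymp1$ at the other steps. Hence $\tilde q_j\asymp\delta^4=\eta^2$ by (3.13).

In an even round, $|d_j-\alpha|\asymp1$ at steps 1 and 3, and $|d_j-\alpha|\asymp\delta$ at step 4. Step 2 needs a finer estimate. Let $r'$ be the label at its start, so that $u=\sqrt{r'}$. Since $r\ge0.58$, equation (3.14) gives $r-r'\asymp\eta$. Before step 1, Lemmas 3.2 and 3.3 give

$$(d_j,b,w)=\Big(1,\frac1{1+r},\frac{\sqrt r}{1+r}\Big)+O(\eta^2).$$

Step 1 divides these three numbers by its stepsize $\alpha'\asymp1$. At step 2 we therefore have

$$\alpha'(d_j-b-wu)=\frac{r-\sqrt{rr'}}{1+r}+O(\eta^2)\asymp\eta.$$

At this step $e=O(\eta^2)$, again by (3.3) and the table. Thus $d_j-\alpha\asymp\eta$, and (3.13) gives $\tilde q_j\asymp\eta^2\delta^2=\eta^3$. ∎

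*Proof of Proposition 3.1.* We first show that (H) holds in every round. By (3.12), an odd round and the following even round together change $\log R$ by

$$4\eta(1+r)^2G(r)+O(\delta\eta),\qquad G(r)=\frac{2-r}{r^3}-\frac{2r-1}{(1-r)^2}.$$

The function $G$ decreases on $(1/2,1)$, with $G(2/3)=3/2$ and $G(3/4)<-5$. For small $\delta$, the change is therefore positive when $r\le2/3$ and negative when $r\ge3/4$. It is always $O(\eta)$. So the label lies in $[0.6,0.8]$ at the start of each odd round, and in $[0.58,0.82]$ at the start of each even round.

Lemma 3.4 supplies the rest of (H), with $t$ the reciprocal of the new label. The constants do not grow from round to round, because for small $\delta$ those in the conclusion of Lemma 3.2 do not depend on the constant in (H).

Next we choose the controls. Suppose that sleeper $j$ is dormant at step $k$ and next wakes at step $\omega$, with assigned value $q_{\omega,j}$. Define

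$$\hat v_{k,j}=q_{\omega,j}\Big/\prod_{i=k}^{\omega-1}M_{i,j},$$

where $M_{i,j}$ is its multiplier at step $i$. By (3.10) and Lemmas 3.2 and 3.3, $\hat v_{k,j}$ is positive and $O(n^{-6})$. In particular, it lies in $(0,n^{-5}]$.

For each round and each sleeper $j$, put

$$F_j=\chi_j\tilde q_j-\hat v_{k',j}.$$

Here $k'$ is the first step of the next round. The factor $\chi_j$ is $1$ if $d_j>\alpha$ at the last step of the current round, and $0$ otherwise. The product $\chi_j\tilde q_j$ is continuous in the controls, since $\tilde q_j=0$ when $d_j=\alpha$ at that step. For large $n$, and whatever the other controls are, Lemma 3.4 gives

$$F_j<0\ \text{ if }\zeta_j=-\delta,\qquad F_j>0\ \text{ if }\zeta_j=\delta. \tag{3.15}$$

The set of all controls is a countable product of compact intervals. It is compact and convex in the product topology. Map it to itself by

$$v_{k,j}\mapsto\hat v_{k,j},\qquad \zeta_j\mapsto\Pi(\zeta_j-F_j)\quad\text{in every round},$$

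where $\Pi$ is the projection onto $[-\delta,\delta]$. Each component depends continuously on finitely many controls, because the kind of each step is fixed and no denominator vanishes.

By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex set in a Hausdorff locally convex space has a fixed point. At such a point, (3.15) excludes $\zeta_j=\pm\delta$. Hence every $F_j$ vanishes. As $\hat v_{k',j}>0$, this forces $\chi_j=1$ and $\tilde q_j=v_{k',j}$. The equalities $v_{k,j}=\hat v_{k,j}$ give $q_{k+1,j}=M_{k,j}q_{k,j}$ at every dormant step. No overwriting changes any value, so the controlled sequence is a run of the scaled method.

We now fix $\delta$. Property (a) holds because $w\asymp1$ and $b<1$ for $k\ge1$. Each round has at least $m$ steps, of which $O(\log n)$ have stepsize $O(1)$ and the other $m$ have stepsize $O(1/n)$. This gives (b). Finally, coordinate $i$ contributes to $f(x_1)$ in proportion to $d_i^2q_i/a_i$. The last coordinate contributes $N^{3/2}w^2u/\mu=\Omega(n^{3/2})$, while all the others together contribute $O(n)$. This proves (c). ∎

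## 4. Convergence analysis

We begin with an upper bound for general functions. Its proof adapts the trace and determinant technique for full matrices (see Byrd and Nocedal [5]).

**Theorem 4.1.** *Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient. Let $D_0$ be positive diagonal with $\|D_0-LI\|_F\le\sqrt nL$, as holds when $D_0\preceq2LI$. Then every $D_k$ of the scaled method satisfies the same inequality, and*

$$f(x_k)-f^*\le(f(x_0)-f^*)\exp\left\{-\frac{2c_1(1-c_2)}{(1+\sqrt n)\kappa}\left(\frac{1+\log n}{n}\,k-\log\frac{2L}{(\det D_0)^{1/n}}\right)\right\}.$$

*Proof.* The ball $\|D-LI\|_F\le\sqrt nL$ is convex and contains $0$, so scaling steps preserve it. At an additive step, $s_k^TD_ks_k\le s_k^Ty_k\le L\|s_k\|^2$. Hence

$$\|D_{k+1}-LI\|_F^2-\|D_k-LI\|_F^2=\frac{(s_k^Ty_k-s_k^TD_ks_k)(s_k^Ty_k+s_k^TD_ks_k-2L\|s_k\|^2)}{\operatorname{tr}(E_k^2)}\le0.$$

Thus all $D_k$ lie in the ball. It follows that

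$$\lambda_{\max}(D_k)\le(1+\sqrt n)L,\qquad \operatorname{tr}D_k\le2nL,\qquad\det D_k\le(2L)^n. \tag{4.1}$$

At an additive step, the ratios of new entries to old entries are all at least one. By (2.1), a weighted mean of these ratios is $\theta_k$. So the determinant grows by a factor of at least $\theta_k$. At a scaling step it is multiplied by $\theta_k^n$. Now

$$\log\theta\ge1+\log n-\frac n\theta,\qquad n\log\theta\ge n-\frac n\theta\ge1+\log n-\frac n\theta.$$

In both cases, therefore, $\log\det D_{k+1}-\log\det D_k\ge1+\log n-n/\theta_k$. Summing and using (4.1), we obtain

$$\sum_{i<k}\frac1{\theta_i}\ge\frac{1+\log n}{n}\,k-\log\frac{2L}{(\det D_0)^{1/n}}. \tag{4.2}$$

Since $s_k^TD_ks_k=-\alpha_kg_k^Ts_k$, the second condition in (2.3) gives $\alpha_k\ge(1-c_2)/\theta_k$. The first condition, (4.1) and $\|g_k\|^2\ge2\mu(f(x_k)-f^*)$ then give

$$f(x_k)-f(x_{k+1})\ge c_1\alpha_kg_k^TD_k^{-1}g_k\ge\frac{2c_1(1-c_2)}{(1+\sqrt n)\kappa\,\theta_k}\,(f(x_k)-f^*).$$

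The result follows from $1-t\le e^{-t}$ and (4.2). ∎

The order of this rate cannot be improved, including the logarithm.

**Theorem 4.2.** *There are absolute constants $C$ and $n_0$ with the following property. For $n\ge n_0$ and any data of the form (3.1), there is a point $x_0$ from which the scaled method with exact line searches satisfies $f(x_1)>0$ and*

$$f(x_{k+1})\ge\frac12f(x_1)\exp\Big(-\frac{Ck\log n}{\kappa\,n^{3/2}}\Big)\qquad\text{for all }k\ge0. \tag{4.3}$$

*Proof.* Take $L=1$ and the run of Proposition 3.1. Step $i\ge1$ multiplies the last coordinate by $1-\alpha_i\mu/(D_i)_{nn}$. By (a) and (b), this factor is at least $\exp(-2C_0\mu\alpha_i/\sqrt n)$ for large $n$. Using (b) and (c), we find

$$f(x_{k+1})\ge\frac\mu2x_{k+1,n}^2\ge\frac34f(x_1)\exp\Big(-\frac{4C_0^2(1+k/n)\log n}{\kappa\sqrt n}\Big).$$

For large $n$ this implies (4.3) with $C=4C_0^2$. ∎

**Corollary 4.3.** *Let $c_1\le1/2$, $n\ge n_0$, $\kappa>1$ and $0<\varepsilon\le1/4$. Let $D_0=\gamma I$ with $\mu/3\le\gamma\le L/3$. Consider the least $k$ for which the scaled method gives $f(x_{k+1})-f^*\le\varepsilon(f(x_1)-f^*)$. Its maximum over all functions in (1.1), starting points and Wolfe stepsizes is*

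$$\Theta\Big(\frac{\kappa\,n^{3/2}}{\log n}\log\frac1\varepsilon\Big),$$

*with constants depending only on $c_1$ and $c_2$.*

*Proof.* Either $D_1\succeq D_0$ or $D_1=(s_0^Ty_0/s_0^Ts_0)I$. In both cases $D_1\succeq(\mu/3)I$. Apply Theorem 4.1 from $(x_1,D_1)$. Its determinant term is at most $\log(6\kappa)$, which gives the upper bound. Exact steps on a quadratic satisfy (2.3), and $\log(1/(2\varepsilon))\ge\frac12\log(1/\varepsilon)$. The lower bound therefore follows from (4.3). ∎

Note that the strict inequality $\mu<L$ was used only at step $0$. If we omit that step and start from the state $z^s(0.7)$ with all $d_j=1/2$, the same proof applies to $f(x)=\frac12\|x\|^2$. From a suitable point and this nonscalar diagonal matrix, the method needs $\Omega(n^{3/2}/\log n)$ iterations per digit on a function that steepest descent minimizes in one exact step.

## 5. Comparison with skipping and restarting

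When the Hessian $A$ is diagonal, it satisfies (2.1), so the unscaled update never moves away from it. This is the projection argument familiar from Broyden, Dennis and Moré [4]. It limits the number of very short steps.

**Theorem 5.1.** *Let $f(x)=\frac12x^TAx$, where $A$ is diagonal and $\mu I\preceq A\preceq LI$. Use exact line searches and $D_0=\gamma I$ with $0<\gamma\le L$.*

*(i) Every infinite run of the skipping method satisfies*
$$\limsup_{k\to\infty}\frac{f(x_{k+1})}{f(x_k)}\le1-\frac1{(1+\sqrt n)\kappa}.$$

*(ii) If $K\ge\kappa$ and all restart values lie in $(0,K\mu]$, then the restarting method satisfies*
$$f(x_k)\le f(x_0)\exp\big(-k/(8nK^3)\big).$$

*(iii) For the data (3.1) and large $n$, there is an infinite run, common to all three methods, on which $\alpha_k=1$ and*
$$f(x_{k+1})\ge\Big(1-\frac{C}{\kappa\sqrt n}\Big)f(x_k)$$
*for all $k\ge1$. Here $C$ is an absolute constant.*

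*Proof.* An exact step gives

$$f(x_k)-f(x_{k+1})=\frac{g_k^TD_k^{-1}g_k}{2\theta_k}\ge\frac{\mu f(x_k)}{\theta_k\lambda_{\max}(D_k)}. \tag{5.1}$$

Whenever $D_k+\Lambda_k$ is accepted,

$$\|D_{k+1}-A\|_F^2=\|D_k-A\|_F^2-\frac{(s_k^T(A-D_k)s_k)^2}{\operatorname{tr}(E_k^2)}. \tag{5.2}$$

If $\theta_k>1$, this matrix is accepted. Since $\operatorname{tr}(E_k^2)\le\|s_k\|^4$, the last term in (5.2) is then at least $\mu^2(1-1/\theta_k)^2$.

(i) With skipping, $\|D_k-A\|_F$ never increases. Hence $\lambda_{\max}(D_k)\le(1+\sqrt n)L$ and $\limsup\theta_k\le1$. Now apply (5.1).

(ii) Divide the run at its restarts. In each part, $\|D_k-A\|_F\le\sqrt nK\mu$, and so $\lambda_{\max}(D_k)\le2\sqrt nK\mu$. By (5.2), at most $4nK^2$ steps of a part have $\theta_k>2$. Its first step uses a scalar matrix, so $\theta_k\lambda_{\max}(D_k)\le L$ there. By (5.1), the first $T\ge1$ steps of a part reduce $\log f$ by at least

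$$\max\Big\{\frac1K,\ \frac{T-4nK^2}{4\sqrt nK}\Big\}\ge\frac T{8nK^3}.$$

Summing over the parts proves (ii).

(iii) Use the notation of Section 3 with $L=1$, no sleepers and $N=n-1$. For an initial value $u\in[1/2,2]$, the computation leading to (3.10) shows that $D_1$ has

$$b=\gamma+\frac{1-\gamma}{1+u^2}+O(n^{-1/2}),\qquad w\asymp1.$$

Put $\lambda=\mu/(\sqrt Nw)$. Up to $O(n^{-1/2})$, we have $b\ge4/5$ at $u=1/2$ and $b\le7/15$ at $u=2$. By continuity, some $u$ gives $1/b+\lambda=2$.

The iterates lie in the plane spanned by $(1,\dots,1,0)^T$ and $(0,\dots,0,1)^T$. On this plane, $D_1^{-1}A$ has eigenvalues $2-\lambda$ and $\lambda$.

Suppose that $D_{k+1}=D_1$ and $s_k^TAs_k=s_k^TD_1s_k$, as holds for $k=0$ by (2.1). The exact line search makes $s_{k+1}$ orthogonal to $s_k$ in the inner product of $D_1$. The quotients $s^TAs/s^TD_1s$ of these two vectors must then sum to the trace $2$. Hence $\theta_{k+1}=1$ and $D_{k+2}=D_1$.

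By induction, all steps after the first have $\alpha_k=1$. They multiply the two components by $\pm(1-\lambda)$. Thus $f(x_{k+1})=(1-\lambda)^2f(x_k)$, where $\lambda\asymp1/(\kappa\sqrt n)$. ∎

In (ii) one can take $K=\kappa$ for $\rho_k=s_k^Ty_k/s_k^Ts_k$, and $K=\max\{\kappa,\mu^{-2}\}$ for the value printed in [12]. Table 2 collects the results.

Table 2. Worst asymptotic number of iterations per digit on diagonal quadratics (exact line searches, large $n$, $\kappa>1$, $D_0=\gamma I$ with $0<\gamma\le L/3$)

| Method | Iterations per digit |
|---|---|
| Steepest descent [6] | $O(\kappa)$ |
| Skipping | $\Theta(\kappa\sqrt n)$ |
| Restarting | $O(K^3n)$ |
| Scaling | $\Theta(\kappa n^{3/2}/\log n)$ |

Note that we may multiply $x_0$ in (iii) by a constant so that $\|s_0\|=1$. The first step is then $-g_0/\|g_0\|$, all later stepsizes are one, and (2.4) never holds. The run is therefore also a run of SMDQN as printed in [12], with stopping tolerance zero. No convergence factor better than $1-O(1/(\kappa\sqrt n))$ can be guaranteed for that algorithm, even for monotone runs on diagonal quadratics.

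## 6. Conclusion

Scaling keeps the diagonal update positive definite, and with Wolfe line searches the resulting method converges linearly on smooth strongly convex functions. Under the conditions of Corollary 4.3, its worst-case cost has exact order $\kappa n^{3/2}/\log n$ per digit. The factor $\sqrt n$ is already present in the unscaled least change formula. The further factor $n/\log n$ arises because $O(\log n)$ scaling steps can undo the work of order $n$ additive steps.

The slow runs start from specially chosen points, and we have not estimated $n_0$. Our results thus limit what can be guaranteed for the update, and do not contradict the experiments in [12]. The rate from a random starting point and the exact worst case of restarting remain open.
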